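\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}[section]
\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}

\title{Sign-Preserving Shifts For Critical Monotone Polynomial Equations With An Invariant Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equations $x=f(x)$ in which $f$ is a polynomial map with nonnegative coefficients that leaves invariant a given polytope $\{x\geq 0;\ \Pi x\leq e\}$, $\Pi\geq 0$. Examples come from transport theory, fluid queues, tree-like processes and probabilistic pushdown automata. We show that the constraints which are active at the minimal nonnegative solution always suffice to remove every singularity of the Jacobian. Given these constraints, an explicit shift produces an equation of the same size with nonnegative coefficients, the same minimal solution up to a known translation, and a nonsingular M-matrix as its Jacobian. A critical algebraic Riccati equation with an irreducible M-matrix can even be reduced to a Riccati equation of the same size with a nonsingular M-matrix. For quadratic $f$, choosing the best shift at each step by linear programming gives a monotone and R-quadratically convergent iteration. If moreover the data are rational and a lower bound $\omega$ on the nonzero components and nonzero slacks of the solution is given, then relative accuracy $\varepsilon$ costs a number of bit operations polynomial in the input size, $\log(1/\omega)$ and $\log(1/\varepsilon)$. On such problems the unshifted Newton method can need exponentially many steps.
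\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}

\section{Introduction}
Many nonlinear matrix equations of transport theory and applied probability take the form
\begin{equation}\label{eq}
x=f(x),\qquad x\in\mathbb{R}^N,
\end{equation}
where each component of $f$ is a polynomial with nonnegative coefficients. One looks for the minimal nonnegative solution $x^*$. The model usually supplies linear bounds, which express that no probability and no particles are created. That is, we are given a nonnegative matrix $\Pi\in\mathbb{R}^{m\times N}$ with no zero column such that
\begin{equation}\label{inv}
f(\Omega)\subset\Omega,\qquad \Omega=\{x\geq 0;\ \Pi x\leq e\},\qquad e=[1,\ldots,1]^\top .
\end{equation}
For quadratic $f$ this is, up to scaling, Condition A1 of Poloni~\cite{Poloni}. The best known instance is the nonsymmetric algebraic Riccati equation (NARE)
\begin{equation}\label{NARE}
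\Ric(X)\equiv XCX-XD-AX+B=0,\qquad M=\bb D&-C\\-B&A\eb,
\end{equation}
where $M$ is a nonsingular or an irreducible singular M-matrix. Others describe tree-like processes~\cite{BLMtree} and probabilistic pushdown automata, or equivalently recursive Markov chains~\cite{EY}.

Two basic methods apply to \eqref{eq}. The simple iteration (SI), $x^{(k+1)}=f(x^{(k)})$ with $x^{(0)}=0$, normally converges linearly, and the Newton method normally converges quadratically. These rates are lost in the \emph{critical case}, in which $I-f'(x^*)$ is singular. The loss is severe when critical blocks depend on one another. Esparza, Kiefer and Luttenberger~\cite{EKL} show that the Newton method may then need exponentially many steps to produce one correct bit. Stewart, Etessami and Yannakakis~\cite{SEY} bound the bit complexity of a rounded Newton method by a polynomial in the input size, $\log(1/\varepsilon)$, the logarithms of the extreme components of $x^*$, and $2^h$. Here $h$ is the length of the longest chain of irreducible blocks, where only nonlinear blocks need be counted. For that method the exponential factor cannot be avoided.

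For some special equations the singularity can be removed by the shifting technique. It was introduced by He, Meini and Rhee~\cite{HMR} for quasi-birth-death processes (see also~\cite{BLMshift}) and adapted to the NARE by Guo, Iannazzo and Meini~\cite{GIM}. In general it destroys the sign pattern on which the monotone convergence theory rests~\cite{IP}. The NARE of transport theory is an exception. A single shift that keeps its structure is used in~\cite{BIP}. Chiang and Lin~\cite{CL} show, by an analysis of secular equations, that in the critical case a suitable double shift gives a NARE with a \emph{nonsingular} M-matrix and the same minimal solution. The doubling algorithm then converges quadratically and the SI linearly.

All these shifts move an eigenvalue of an associated matrix or matrix polynomial, and no such object is available for a general equation~\eqref{eq}. Whether the technique extends to general quadratic vector equations is asked in~\cite{Poloni}. Deflation~\cite{LVZ} restores local quadratic convergence at an isolated zero, but it enlarges the system and does not keep the signs.

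We show that the phenomenon found in~\cite{CL} is a consequence of~\eqref{inv} alone. Call a row $p^\top$ of $\Pi$ \emph{conserved} if $p^\top x^*=1$, and call $1-p^\top x^*$ its \emph{slack}. Our results are the following.
\begin{enumerate}
\item Given the conserved rows, any equation~\eqref{eq} satisfying~\eqref{inv} can be shifted explicitly to a noncritical equation of the same size with nonnegative coefficients, whose minimal solution is a known translate of $x^*$ (Theorem~\ref{thm:shift}). Nothing is assumed about the degree, irreducibility, or the Jordan structure of $f'(x^*)$.
\item For every critical NARE with an irreducible M-matrix, the reduction can be carried out within the class of Riccati equations of the same size (Theorem~\ref{thm:nare}).
\item For quadratic $f$ satisfying~\eqref{inv}, the SI with an optimal shift at each step reaches relative accuracy $\varepsilon$ in $O(hN\log(1/\mu))+\log_2\log_2(1/\varepsilon)$ steps, where $\mu$ bounds from below the nonzero scaled data and the nonzero slacks (Theorem~\ref{thm:rate}). For rational data, given a lower bound $\omega$ on the nonzero components of $x^*$ and the nonzero slacks, the bit complexity is polynomial in the input size, $\log(1/\omega)$ and $\log(1/\varepsilon)$ (Corollary~\ref{cor:bit}). The conserved rows are found along the way.
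\end{enumerate}
For almost surely terminating pushdown automata all slacks vanish, so the third result removes the factor $2^h$ from the bound of~\cite{SEY}. Some parameter such as $\omega$ is to be expected. Without it, approximating the termination probabilities of general pushdown automata is as hard as deciding the sign of an integer given by an arithmetic circuit~\cite{EY}.

Section 2 collects the preliminaries and proves that every critical block is tied to a conserved row. The shifted equations are constructed in Section 3, and the optimal shift is analyzed in Section 4. Section 5 compares the methods on two examples, and Section 6 concludes the paper.

\section{Preliminaries}
Inequalities between vectors or matrices are entrywise, and $x>0$ means that all entries are positive. We write $f^k$ for the $k$-th iterate of $f$ and $\rho(\cdot)$ for the spectral radius. Condition~\eqref{inv} is assumed throughout.

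\subsection{Definitions and Known Results}
We use the Perron--Frobenius theory freely, together with the following facts~\cite{BP}. A matrix $K$ with nonpositive off-diagonal entries (a Z-matrix) is a nonsingular M-matrix if and only if $Kv>0$ for some $v>0$, and if and only if $K^{-1}\geq 0$. If such a matrix is irreducible, then $K^{-1}>0$.

Since the coefficients of $f$ are nonnegative,
\begin{equation}\label{taylor}
f(a)+f'(a)(x-a)\leq f(x)\leq f(a)+f'(x)(x-a),\qquad 0\leq a\leq x.
\end{equation}
The sequence $f^k(0)$ is nondecreasing and stays in the bounded set $\Omega$. Its limit is $x^*$, and
\begin{equation}\label{least}
z\geq 0,\ f(z)\leq z\quad\Longrightarrow\quad x^*\leq z.
\end{equation}
For $x\geq0$ the support of $f(x)$ depends only on the support of $x$. Hence $f^N(0)$ and $x^*$ have the same support. Setting the other variables to zero and deleting their equations preserves~\eqref{inv}. We always suppose that this has been done, so that $x^*>0$, and we put $J=f'(x^*)$.

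\begin{definition}
Write $i\to j$ if $x_j$ occurs in $f_i$. The strongly connected components of this graph are called \emph{classes}. For a class $\K$, let $\K^-$ be the set of indices outside $\K$ that can be reached from $\K$. The \emph{height} of $\K$ is the largest number of classes met by a path starting in $\K$, and $h$ is the largest height. The class is \emph{nonlinear} if some $f_i$, $i\in\K$, has a monomial of degree at least two in the variables of $\K$, and \emph{linear} otherwise.
\end{definition}

\begin{definition}
A conserved row \emph{anchors} the class $\K$ if its support meets $\K$ and is contained in $\K\cup\K^-$.
\end{definition}

The following result on the NARE is needed in Section~\ref{sec:double}.

\begin{theorem}\label{thm:known}{\rm\cite{Guo01,Guo02,GIM}}
If $M$ is a nonsingular or an irreducible singular M-matrix, then~\eqref{NARE} has a minimal nonnegative solution $X$. In the second case $X>0$, and there are positive vectors $v^\top=[v_1^\top,v_2^\top]$ and $u^\top=[u_1^\top,u_2^\top]$ with $Mv=0$ and $u^\top M=0$. The critical case is $u_1^\top v_1=u_2^\top v_2$, and then
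\[
Xv_1=v_2,\qquad u_2^\top X=u_1^\top .
\]
\end{theorem}

\subsection{Model Equations}\label{sec:models}
Any equation~\eqref{eq} with $x^*>0$ satisfies~\eqref{inv} for $\Pi={\rm diag}(x^*)^{-1}$, but this choice requires the solution. Our results hold for \emph{every} admissible $\Pi$. In the following cases one is known beforehand.

\emph{The NARE.} Let $M$ be a Z-matrix, possibly reducible, with $Mv\geq0$ for some $v>0$. Choose $\tau>0$ with $\tau(\max a_{ii}+\max d_{jj})<1$. Then
\begin{equation}\label{fnare}
f(X)=X+\tau\Ric(X)
\end{equation}
has nonnegative coefficients. If $X\geq 0$ and $z=v_2-Xv_1\geq 0$, then
\[
\Ric(X)v_1=(A-XC)z-X(Dv_1-Cv_2)-(Av_2-Bv_1)\leq(\max a_{ii})z,
\]
so $f(X)v_1\leq v_2$. Thus $\Omega=\{X\geq 0;\ Xv_1\leq v_2\}$ is invariant.

\emph{The vector form of the transport equation.} In the critical case, the equation of Lu~\cite{Lu} reduces to~\eqref{eq} with
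\[
f_i(x)=1+\frac{x_i}{2}\sum_j\frac{c_j\omega_i}{\omega_i+\omega_j}\,x_j,\qquad c_j,\omega_j>0,\quad\sum_jc_j=1 .
\]
For $p_j=c_j/2$ we have $p^\top f(x)=(1+(p^\top x)^2)/2$. Hence $\Pi=p^\top$ is admissible and conserved.

\emph{Pushdown automata and tree-like processes.} The unknowns are square matrices $X_\gamma$, one for each stack symbol $\gamma$, and
\begin{equation}\label{pda}
X_\gamma=P_\gamma+\sum_\alpha P_{\gamma,\alpha}X_\alpha+\sum_{\alpha,\beta}P_{\gamma,\alpha\beta}X_\alpha X_\beta .
\end{equation}
For each $\gamma$ the coefficient matrices are nonnegative and have a substochastic sum. We take for $\Omega$ the families of substochastic matrices. The components of $x^*$ are the termination probabilities, and the slacks are the probabilities of not terminating.

\subsection{Spectrum of the Jacobian}\label{sec:spec}
The matrix $J$ is block triangular with respect to the classes. We denote its diagonal blocks by $J_\K$ and put $\rho_\K=\rho(J_\K)$. The next lemma is known~\cite{EKL,EY}, and we recall the short argument.

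\begin{lemma}\label{lem:rho}
We have $\rho_\K\leq 1$ for every class, and $\rho_\K<1$ for every linear class.
\end{lemma}
\begin{proof}
Let $\varphi$ be a positive Perron vector of $J_\K$, extended by zero, and let $z=x^*-t\varphi$ with $t>0$ small. For $i\notin\K$ we have $f_i(z)\leq x_i^*=z_i$. For $i\in\K$ we have $f_i(z)=x_i^*-t\rho_\K\varphi_i+O(t^2)$, and the last term is absent if $\K$ is linear. If either assertion failed, then $f(z)\leq z$, contrary to~\eqref{least}.
\end{proof}

For estimates it is convenient to use the variables $x_i/x_i^*$. We call the resulting equation \emph{normalized}. It has $x^*=e$, the coefficients of each $f_i$ sum to one, and $\Pi e\leq e$. The classes, the numbers $\rho_\K$ and the slacks are unchanged. The normalization is used only in proofs.

Fix $\mu\in(0,1/16]$ such that \emph{all nonzero coefficients of the normalized $f$, all nonzero entries of the normalized $\Pi$, and all nonzero slacks are at least $\mu$}. Put
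\[
\nu=\mu^N,\qquad\mbox{so that}\quad \nu\leq\mu\leq 1/16\quad\mbox{and}\quad N\leq 3^N\leq 1/\nu .
\]
In the normalized equation, let $\varphi$ and $\psi$ be the right and left Perron vectors of $J_\K$ with largest entry one. If $i\to j$ within $\K$, then $\varphi_i\geq\rho_\K\varphi_i\geq\mu\varphi_j$, and likewise $\psi_j\geq\mu\psi_i$. Therefore
\begin{equation}\label{perron}
\nu e\leq\varphi\leq e,\qquad \nu e\leq\psi\leq e .
\end{equation}
We can now show that a class cannot be critical, or even very close to critical, unless a conservation law is attached to it.

\begin{theorem}\label{thm:anchor}
If a nonlinear class $\K$ is not anchored by any conserved row, then $\rho_\K\leq 1-\nu^9$. In particular, every class with $\rho_\K=1$ is anchored.
\end{theorem}
\begin{proof}
Normalize the equation and write $\rho=\rho_\K$. Define $z$ to be $e+\mu\varphi$ on $\K$, $e$ on $\K^-$, and zero elsewhere. We first check that $z\in\Omega$. If the support of a row $p^\top$ misses $\K$, then $p^\top z\leq p^\top e\leq1$. Otherwise, since the row does not anchor $\K$, it has either a nonzero slack or a nonzero entry outside $\K\cup\K^-$. In both cases its entries on $\K\cup\K^-$ sum to at most $1-\mu$, so $p^\top z\leq(1+\mu)(1-\mu)\leq1$.

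By~\eqref{inv}, all $f^k(z)$ lie in $\Omega$, and so their entries are at most $1/\mu$. No edge leaves $\K^-$, hence $f^k(z)=e$ on $\K^-$. Writing $f^k(z)=e+w_k$ on $\K$, we get
\[
w_0=\mu\varphi,\qquad w_{k+1}=J_\K w_k+q(w_k),
\]
where $q$ has nonnegative coefficients. Thus $w_k\geq\mu\rho^k\varphi\geq\nu^2\rho^ke$. Since $\K$ is nonlinear, there are $i,j,l\in\K$ such that $q_i(y)\geq\mu y_jy_l$ for all $y\geq0$. It follows that
\[
\psi^\top w_{k+1}\geq\rho\,\psi^\top w_k+\nu^6\rho^{2k}.
\]
As $\rho\leq1$, induction gives $\psi^\top w_k\geq k\nu^6\rho^{2k}$. On the other hand, $\psi^\top w_k\leq N/\mu\leq\nu^{-2}$. For $k=\lceil2\nu^{-8}\rceil\leq3\nu^{-8}$ we obtain
\[
1-2k(1-\rho)\leq\rho^{2k}\leq 1/2 .
\]
Hence $1-\rho\geq\nu^8/12\geq\nu^9$. The last assertion follows from Lemma~\ref{lem:rho}.
\end{proof}

\section{Properties of the Shifted Equations}
A shift adds to the equation multiples of the expressions $1-p^\top x$, which vanish at $x^*$ for conserved rows. To lower the Jacobian one must subtract from some coefficients, and these may already be zero (see Example~\ref{ex1}). We therefore first translate the unknown and combine the equations. This creates positive coefficients exactly where Theorem~\ref{thm:anchor} says that they are needed.

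\subsection{General Shift}
Let $\Pi_0$ consist of the conserved rows $p_1^\top,\ldots,p_{m_0}^\top$. Choose a vector $a$ with
\[
0<a\leq x^*,\qquad a\leq f(a),
\]
for instance $a=f^N(0)$. Since $\rho(f'(a))\leq\rho(J)\leq1$, we may define
\begin{equation}\label{WS}
W=(2I-f'(a))^{-1},\qquad
S_{ik}=\frac1{m_0}\min\left\{\frac{W_{ij}}{(p_k)_j};\ (p_k)_j>0\right\}.
\end{equation}
The second formula is a minorization of the kind used in Doeblin's condition for Markov chains. The shifted equation is $y=\ol f(y)$, where
\begin{equation}\label{fbar}
\ol f(y)=y+W\big(f(a+y)-a-y\big)+S\big(e-\Pi_0(a+y)\big).
\end{equation}
The last term is omitted if $m_0=0$.

\begin{theorem}\label{thm:shift}
Let $f$ satisfy~\eqref{inv}, with $x^*>0$, and let $y^*=x^*-a$. Then:
\begin{itemize}
\item[a.] $\ol f$ has nonnegative coefficients and degree at most $\max\{1,\deg f\}$.
\item[b.] $I-\ol f{}'(y^*)$ is a nonsingular M-matrix.
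\item[c.] $y^*$ is the minimal nonnegative solution of $y=\ol f(y)$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $L=f'(a)$. Since $a>0$, we have $L_{ij}>0$ exactly when $i\to j$. Hence $W=\sum_{k\geq0}2^{-k-1}L^k$ is nonnegative, and for $i\in\K$,
\begin{equation}\label{suppW}
W_{ij}>0\quad\Longleftrightarrow\quad j\in\K\cup\K^- .
\end{equation}
By~\eqref{WS}, $0\leq S\Pi_0\leq W$ and $I-W(I-L)=W$. Write $f(a+y)=f(a)+Ly+q(y)$, where $q$ has nonnegative coefficients. Then
\[
\ol f(y)=W(f(a)-a)+S(e-\Pi_0a)+(W-S\Pi_0)y+Wq(y),
\]
which proves (a).

By (a), the matrix
\begin{equation}\label{Jbar}
\ol J=\ol f{}'(y^*)=I-W(I-J)-S\Pi_0
\end{equation}
is nonnegative. The matrices $J$, $W$ and $S\Pi_0$ are block triangular with respect to the classes, and so is $\ol J$. If $\varphi>0$ is a Perron vector of $J_\K$, the corresponding diagonal blocks satisfy
\[
\ol J_\K\varphi=\varphi-(1-\rho_\K)W_\K\varphi-(S\Pi_0)_\K\varphi .
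\]
Both subtracted terms are nonnegative. If $\rho_\K<1$, the first is positive. If $\rho_\K=1$, Theorem~\ref{thm:anchor} provides a row $p_k^\top$ that anchors $\K$. By~\eqref{suppW}, $S_{ik}>0$ for all $i\in\K$. Since the support of $p_k$ meets $\K$, the second term is then positive. In both cases $\ol J_\K\varphi<\varphi$. Thus $\rho(\ol J)<1$, which is (b).

Finally, $\ol f(y^*)=y^*$ by~\eqref{fbar}, so the shifted equation has a minimal nonnegative solution $z\leq y^*$. Applying~\eqref{taylor} to $\ol f$ gives $0\leq y^*-z\leq\ol J(y^*-z)$. Since $\rho(\ol J)<1$, we have $z=y^*$.
\end{proof}

\begin{corollary}\label{cor:methods}
When applied to $y=\ol f(y)$ and started at zero, the SI converges to $y^*$ monotonically and at least linearly. The Newton method, started at zero, is well defined and converges monotonically and at least quadratically.
\end{corollary}
\begin{proof}
For the SI, \eqref{taylor} gives $0\leq y^*-y^{(k)}\leq\ol J{}^ky^*$. Next suppose that $0\leq y\leq y^*$ and $y\leq\ol f(y)$. Then $I\leq(I-\ol f{}'(y))^{-1}\leq(I-\ol J)^{-1}$, so the Newton iterate $y_+$ exists and $y_+\geq\ol f(y)\geq y$. By~\eqref{taylor}, $\ol f(y_+)\geq y_+$ and
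\[
y^*-y_+=(I-\ol f{}'(y))^{-1}\big[\ol f(y^*)-\ol f(y)-\ol f{}'(y)(y^*-y)\big]\geq0 .
\]
The Newton iterates therefore lie between the SI iterates and $y^*$. The bracket is $O(\|y^*-y\|^2)$, which gives the rate.
\end{proof}

Sometimes the shift need not be formed at all. For M/G/1-type equations it is known that stochastic initial values improve the SI~\cite{Meini}. The next corollary applies to every equation~\eqref{pda} whose minimal solution consists of stochastic matrices, with any stochastic initial value that vanishes where the solution does.

\begin{corollary}
Suppose that all rows are conserved and that $f$ maps $F=\{x\geq0;\ \Pi x=e\}$ into itself. Then $f^k(x)$ converges to $x^*$ at least R-linearly for every $x\in F$.
\end{corollary}
\begin{proof}
We have $f^k(x)\geq f^k(0)$ and $\Pi(f^k(x)-f^k(0))\to0$, so $f^k(x)\to x^*$. Since $x^*>0$, the space $\ker\Pi$ is invariant under $J$. It suffices to show that $J$ has spectral radius less than one on it. Otherwise $J$ has there an eigenvalue of modulus $1=\rho(J)$, which is a root of unity. So $J^lz=z$ for some $l\geq1$ and some nonzero $z\in\ker\Pi$. But $f^l$ satisfies~\eqref{inv} and has the minimal fixed point $x^*$. Theorem~\ref{thm:shift} and~\eqref{Jbar}, applied to $f^l$, give a nonsingular matrix of the form $W(I-J^l)+S\Pi$. This matrix annihilates $z$, a contradiction.
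\end{proof}

\subsection{Double Shift for the NARE}\label{sec:double}
For the NARE, \eqref{fbar} treats the entries of $X$ as separate unknowns and loses the matrix form. The following variant keeps it. Apart from an affine change of the unknown, it gives for all critical irreducible M-matrices the conclusion obtained in~\cite{CL} for the transport equation.

\begin{theorem}\label{thm:nare}
Let $M$ be an irreducible singular M-matrix in the critical case, and let $X$ be the minimal nonnegative solution of~\eqref{NARE}. By finitely many rational operations and comparisons one can construct positive matrices $Z,U,V$ and a nonsingular M-matrix
\[
\ol M=\bb\ol D&-\ol C\\-\ol B&\ol A\eb
\]
with the same block sizes as $M$, such that $X=Z+U\ol XV$, where $\ol X$ is the minimal nonnegative solution of the NARE associated with $\ol M$.
\end{theorem}
\begin{proof}
We begin with the translation. Let $Z_k=f^k(0)$ with $f$ as in~\eqref{fnare}, and let $Z$ be the first positive iterate. It occurs within $N$ steps because $X>0$. With $\kappa=1-\tau(\max a_{ii}+\max d_{jj})>0$ we have $Z_{k+1}-Z_k\geq\kappa(Z_k-Z_{k-1})$. An entry that has increased once therefore increases at every later step. Hence $\Ric(Z)>0$ and $0<Z<X$. Put
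\[
A_1=A-ZC,\qquad D_1=D-CZ .
\]
These are Z-matrices, and Theorem~\ref{thm:known} gives
\[
D_1v_1=C(X-Z)v_1\geq0,\qquad u_2^\top A_1=u_2^\top(X-Z)C\geq0 .
\]
They are also irreducible. Indeed, since $M$ is irreducible, every index leads in the graph of $D$ to one whose row in $C$ is nonzero, and that row of $CZ$ is positive. The argument for $A_1$ uses columns.

Next we make the quadratic coefficient positive. Choose $\theta>0$ such that $(I+tA_1)\Ric(Z)(I+tD_1)>0$ for $0\leq t\leq\theta$, and define
\[
U=(I+\theta A_1)^{-1},\quad V=(I+\theta D_1)^{-1},\quad C_1=VCU,\quad B_1=U^{-1}\Ric(Z)V^{-1}.
\]
All four matrices are positive. Since $U$ commutes with $A_1$ and $V$ with $D_1$, the matrix $T=U^{-1}(X-Z)V^{-1}$ satisfies
\begin{equation}\label{nare1}
TC_1T-TD_1-A_1T+B_1=0 .
\end{equation}
A nonnegative solution of~\eqref{nare1} has no zero entry, because $B_1>0$. The same is true when $\theta$ is replaced by any $t\in[0,\theta]$, and $T=X-Z>0$ for $t=0$. By continuity, $T>0$. The vectors
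\[
\begin{array}{ll}
\wh v_1=Vv_1,&\wh v_2=T\wh v_1=U^{-1}(v_2-Zv_1),\\[2pt]
\wh u_2^\top=u_2^\top U,\qquad&\wh u_1^\top=\wh u_2^\top T=(u_1^\top-u_2^\top Z)V^{-1}
\end{array}
\]
are therefore positive, and they are computable without $X$. From $D_1-C_1T=V(D-CX)V^{-1}$ and $A_1-TC_1=U^{-1}(A-XC)U$ we get
\begin{equation}\label{null}
(D_1-C_1T)\wh v_1=0,\qquad \wh u_2^\top(A_1-TC_1)=0 .
\end{equation}

We now apply the double shift. Choose $\eta>0$ with $2\eta\wh v_1\wh u_2^\top\leq C_1$, and set
\[
\ol A=A_1-\eta\wh v_2\wh u_2^\top,\quad \ol B=B_1,\quad
\ol C=C_1-2\eta\wh v_1\wh u_2^\top,\quad \ol D=D_1-\eta\wh v_1\wh u_1^\top .
\]
Then $\ol M$ is a Z-matrix. At $T$ the added terms contribute $(-2\eta+\eta+\eta)\wh v_2\wh u_1^\top=0$, so $T$ solves the NARE associated with $\ol M$. The Z-matrices
\[
\ol D-\ol CT=D_1-C_1T+\eta\wh v_1\wh u_1^\top,\qquad
\ol A-T\ol C=A_1-TC_1+\eta\wh v_2\wh u_2^\top
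\]
satisfy $(\ol D-\ol CT)\wh v_1>0$ and $\wh u_2^\top(\ol A-T\ol C)>0$ by~\eqref{null}. Both are thus nonsingular M-matrices. The identity
\[
\bb I&0\\T&I\eb\ol M\bb I&0\\T&I\eb=\bb\ol D-\ol CT&-\ol C\\0&\ol A-T\ol C\eb
\]
shows that $\ol M{}^{-1}$ is a product of three nonnegative matrices. Hence $\ol M$ is a nonsingular M-matrix.

Finally, $E=T-\ol X\geq0$ satisfies
\[
(\ol A-T\ol C)E+E(\ol D-\ol CT)=-E\ol CE\leq0 .
\]
The operator on the left is a Kronecker sum of nonsingular M-matrices, so its inverse is nonnegative. Thus $E=0$ and $T=\ol X$.
\end{proof}

Any algorithm valid for nonsingular M-matrices, such as the doubling algorithm of~\cite{GLX}, can be applied to $\ol M$ with its usual convergence theory.

\section{The Optimal Shift Applied to SI}
Theorem~\ref{thm:shift} gives no estimate for $1-\rho(\ol J)$, which can be small if $a$ is far from $x^*$. To obtain global bounds we choose a new shift at every step. In this section $f$ has degree at most two, and its quadratic part is written $b(x,x)$ with $b$ symmetric and bilinear.

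Let $0\leq a\leq x^*$. A row with $1-p^\top a<\mu$ has slack less than $\mu$ and is therefore conserved. Let $\Pi_a$ consist of all such rows and, optionally, of any other conserved rows. To form $\Pi_a$ it is enough to know either $\mu$ or $\Pi_0$. Define
\begin{subequations}
\begin{align}
Q(a)&=\{x;\ x\geq a,\ x\geq f(a)+f'(a)(x-a),\ \Pi_ax\geq e\},\\
G_i(a)&=\min\{x_i;\ x\in Q(a)\},\qquad i=1,\ldots,N .
\end{align}
\end{subequations}
By~\eqref{taylor}, $x^*\in Q(a)$, and so $a\leq G(a)\leq x^*$. By linear programming duality, $G(a)$ is the entrywise maximum of
\[
a+W(f(a)-a)+S(e-\Pi_aa)
\]
over all $W,S\geq0$ with $I-W(I-f'(a))-S\Pi_a\geq0$. Comparing with~\eqref{fbar}, we see that $G(a)$ is the result of one SI step with the best sign-preserving shift of that form. Linear programs built from a linearization are also used in~\cite{ESY}, there to handle maxima and minima in Bellman equations.

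Allowing a relative rounding error $\delta\geq0$, we consider any sequence with
\begin{equation}\label{iter}
x^{(0)}=0,\qquad \max\{x^{(k)},\,G(x^{(k)})-\delta x^*\}\leq x^{(k+1)}\leq G(x^{(k)}).
\end{equation}
This iteration is invariant under diagonal scaling. In the next two lemmas the equation is normalized, so that $Je\leq2e$ and $b(e,e)\leq e$.

\begin{lemma}\label{lem:path}
Let $0\leq a\leq e$, $x\in Q(a)$, $e-a\leq t\leq e$ and $L=f'(e-t)$. For a vector $w$, put $s=w-(e-x)$ and
\begin{equation}\label{r}
r=Lw-w+b(t,t)=Jw-w-b(t,2w-t).
\end{equation}
Suppose that $s\geq0$ on $\K\cup\K^-$ for a class $\K$. Let $\beta>0$, and let $i_0\to\cdots\to i_l$, $0\leq l<N$, be a path with $i_0\in\K$, $s_{i_0}=0$, and
\[
L_{i_ki_{k+1}}\geq\mu/2,\qquad r_{i_k}\leq3\beta\qquad\mbox{for }0\leq k<l .
\]
Then $-r_{i_l}\leq s_{i_l}\leq\nu^{-2}\beta-3\beta$.
\end{lemma}
\begin{proof}
The two forms of $r$ agree because $L=J-2b(t,\cdot)$. Let $z=e-t$, so that $0\leq z\leq a\leq x$. By~\eqref{taylor} and $f'(a)\geq L$,
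\[
x\geq f(a)+f'(a)(x-a)\geq f(z)+L(x-z).
\]
Subtracting this from $e=f(z)+Lt+b(t,t)$ gives $e-x\leq L(e-x)+b(t,t)$, that is, $Ls\leq s+r$. No edge leaves $\K\cup\K^-$. Hence, for $i,j$ in this set,
\[
0\leq L_{ij}s_j\leq(Ls)_i\leq s_i+r_i .
\]
This proves the first inequality. It also gives $s_{i_{k+1}}+3\beta\leq(3/\mu)(s_{i_k}+3\beta)$. Therefore $s_{i_l}+3\beta\leq3^N\mu^{-N}\beta\leq\nu^{-2}\beta$.
\end{proof}

Part (b) of the next lemma is analogous to the Perron vector estimates for the Newton method in~\cite{EKL,SEY}. The shift enters in part (c). An error $\beta$ in the lower classes produces an error of order $\beta$ in a critical class, whereas without the shift it can produce one of order $\sqrt\beta$.

\begin{lemma}\label{lem:step}
Let $0\leq a\leq e$ and $0<\beta\leq1/2$. Let $\K$ be a class, with Perron vector $\varphi$ as in~\eqref{perron}, such that $e-a\leq\beta e$ on $\K^-$. Then the following hold on $\K$.
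\begin{itemize}
\item[a.] If $\K$ is linear, then $e-G(a)\leq\nu^{-3}\beta e$.
\item[b.] If $\K$ is nonlinear, $e-a\leq\lambda\varphi$ on $\K$, and $\beta<\nu^6\min\{1,\lambda\}^2$, then $e-G(a)\leq\frac34\lambda\varphi$.
\item[c.] If $\K$ is nonlinear, $e-a\leq\sqrt\beta\,e$ on $\K$, and $\sqrt\beta<\mu$, then $e-G(a)\leq\nu^{-11}\beta e$.
\end{itemize}
\end{lemma}
\begin{proof}
It suffices to prove the bounds for $e-x$, where $x\in Q(a)$ is arbitrary. In case (a) we replace $\varphi$ by $e$. In that case $(e-J_\K e)_i$ is the sum of the coefficients of those monomials of $f_i$ that contain no variable of $\K$. So $J_\K\varphi\leq\varphi$ in all three cases.

Let $\kappa=\max_{i\in\K}(1-x_i)/\varphi_i$ be attained at $i_0$. We may assume $\kappa>0$. In Lemma~\ref{lem:path} take $w=\kappa\varphi$ on $\K$, $w=t=\beta e$ on $\K^-$, and $w=0$, $t=e$ outside $\K\cup\K^-$. The value of $t$ on $\K$ is chosen below. Then $s\geq0$ on $\K\cup\K^-$, $s_{i_0}=0$, and
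\begin{equation}\label{Jw}
Lw-w\leq Jw-w\leq\left\{\begin{array}{ll}2\beta e-\kappa(\varphi-J_\K\varphi)&\mbox{on }\K,\\ \beta e&\mbox{on }\K^-.\end{array}\right.
\end{equation}
Observe also that if $i\to j$ within $\K$ and $f_i$ is affine in the variables of $\K$, then $L_{ij}\geq\mu(1-\beta)\geq\mu/2$, whatever $t$ is on $\K$.

(a) Take $t=e$ on $\K$. For $i\in\K$, every quadratic monomial of $f_i$ has a factor from $\K^-$, so $b(t,t)_i\leq\beta$. Thus $r\leq3\beta e-\kappa(e-J_\K e)$ on $\K$. Since $\rho_\K<1$, some entry $(e-J_\K e)_i$ is nonzero, and hence at least $\mu$. Lemma~\ref{lem:path}, applied to a shortest path from $i_0$ to $i$, gives $\kappa\mu\leq3\beta-r_i\leq\nu^{-2}\beta$.

(b) Take $t=\min\{e,\lambda\varphi\}$ on $\K$, and suppose that $\kappa>\frac34\lambda$. Then $2w-t\geq\frac12\lambda\varphi$ on $\K$ and $2w-t=\beta e$ on $\K^-$. By~\eqref{r} and~\eqref{Jw},
\[
r\leq2\beta e-b(t,2w-t)\leq2\beta e\qquad\mbox{on }\K .
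\]
Take a shortest path from $i_0$ to an index $i\in\K$ for which $f_i$ is not affine in the variables of $\K$. Lemma~\ref{lem:path} applies to this path and yields
\[
\nu^{-2}\beta\geq2\beta-r_i\geq b(t,2w-t)_i\geq\mu\min\{1,\lambda\nu\}\frac{\lambda\nu}2\geq\nu^4\min\{1,\lambda\}^2 .
\]
This contradicts the assumption on $\beta$.

(c) Take $t=\sqrt\beta\,e$ on $\K$. On $\K\cup\K^-$ we have $t\leq\sqrt\beta\,e\leq e/2$. On this set, therefore, $L_{ij}\geq\mu/2$ for all edges, $b(t,t)\leq\beta e$, and $r\leq3\beta e$.

If $\K$ is not anchored, then Lemma~\ref{lem:path} with $l=0$ and Theorem~\ref{thm:anchor} give
\[
0\leq r_{i_0}\leq3\beta-\kappa(1-\rho_\K)\varphi_{i_0}\leq3\beta-\kappa\nu^{10},
\]
so $\kappa\leq\nu^{-11}\beta$.

If $p^\top$ anchors $\K$, then $1-p^\top a=p^\top(e-a)\leq\sqrt\beta<\mu$. So $p^\top$ is a row of $\Pi_a$, and $p^\top(e-x)\leq0$. Every index in the support of $p$ can be reached from $i_0$, so $s\leq\nu^{-2}\beta e$ there by Lemma~\ref{lem:path}. Since the support meets $\K$ and $p^\top e=1$,
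\[
\kappa\nu^2\leq p^\top w=p^\top s+p^\top(e-x)\leq\nu^{-2}\beta .
\]
Thus $\kappa\leq\nu^{-4}\beta\leq\nu^{-11}\beta$.
\end{proof}

We can now prove the global bound.

\begin{theorem}\label{thm:rate}
Let $f$ have degree at most two and satisfy~\eqref{inv}, with $x^*>0$, and let $\mu$ be as in Section~{\rm\ref{sec:spec}}. Let $0<\varepsilon\leq1/2$ and $0\leq\delta\leq\varepsilon\mu^{12N(h+8)}$. Then every sequence~\eqref{iter} satisfies $(1-\varepsilon)x^*\leq x^{(k)}\leq x^*$ for
\[
k\geq131\,hN\log_2\frac1\mu+\left\lceil\log_2\log_2\frac1\varepsilon\right\rceil .
\]
In particular, for $\delta=0$ the convergence is monotone and R-quadratic.
\end{theorem}
\begin{proof}
Normalize the equation. The error $e-x^{(k)}$ is nonnegative and nonincreasing. Put
\[
\zeta=\nu^{12},\qquad n_0=3+\lceil25\log_{8/7}(1/\nu)\rceil,\qquad
\varepsilon_j(k)=\max\{\zeta^{2^k+1},\,\zeta^{-j}\delta\}.
\]
Then $\delta\leq\varepsilon\zeta^{h+8}$ and $n_0\leq4+130N\log_2(1/\mu)\leq131N\log_2(1/\mu)$. We claim that, for $0\leq j\leq h$ and $k\geq0$,
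\begin{equation}\label{claim}
e-x^{(jn_0+k)}\leq\varepsilon_j(k)\,e\quad\mbox{on all classes of height at most }j .
\end{equation}
The case $j=h$ proves the theorem, and the case $j=0$ is empty. Assume~\eqref{claim} for $j-1$. By monotonicity, only a class $\K$ of height exactly $j$ has to be considered.

We first treat $k=0$. From step $(j-1)n_0+3$ on, the error on $\K^-$ is at most $\varepsilon_{j-1}(3)=\zeta^9$. If $\K$ is linear, Lemma~\ref{lem:step}(a) shows that one more step brings the error on $\K$ to at most $\nu^{-3}\zeta^9+\delta\leq\zeta^2$. If $\K$ is nonlinear, its error is initially at most $\lambda\varphi$ with $\lambda=1/\nu$. As long as $\lambda\geq\zeta^2$, Lemma~\ref{lem:step}(b) applies with $\beta=\zeta^9$, and the next error is at most
\[
\Big(\frac34\lambda+\frac\delta\nu\Big)\varphi\leq\frac78\lambda\varphi .
\]
After $n_0-3$ steps the error on $\K$ is therefore at most $\nu^{24}=\zeta^2\leq\varepsilon_j(0)$.

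Now suppose that~\eqref{claim} holds on $\K$ for some $k$, and put
\[
\beta=\zeta\,\varepsilon_j(k+1)=\max\{\zeta^{2^{k+1}+2},\,\zeta^{1-j}\delta\}.
\]
Then $\delta\leq\beta\leq\zeta^4<\mu^2$. At step $jn_0+k$, the error on $\K^-$ is at most $\varepsilon_{j-1}(k+2)\leq\beta$. The error on $\K$ is at most $\varepsilon_j(k)\leq\sqrt\beta$, because $\delta\leq\zeta^{j+1}$. By part (a) or (c) of Lemma~\ref{lem:step}, the next error on $\K$ is at most
\[
\nu^{-11}\beta+\delta\leq\beta/\zeta=\varepsilon_j(k+1).
\]
This completes both inductions.
\end{proof}

The relative precision required in Theorem~\ref{thm:rate} is only $\log_2(1/\varepsilon)+O(hN\log(1/\mu))$ bits. This leads to a bound in the Turing model.

\begin{corollary}\label{cor:bit}
Let $f$ have degree at most two, and let $f$ and $\Pi$ be rational and satisfy~\eqref{inv}. Suppose that we are given a power $\omega\leq 1$ of two such that all nonzero components of $x^*$ and all nonzero slacks are at least $\omega$. Then one can determine the conserved rows and compute a rational $x$ with $(1-\varepsilon)x^*\leq x\leq x^*$ in time polynomial in the length of $(f,\Pi)$, $\log(1/\omega)$ and $\log(1/\varepsilon)$.
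\end{corollary}
\begin{proof}
The zero components are found by iterating on supports, and are deleted. Let $c$ be the minimum of $1$, the nonzero coefficients of $f$ and the nonzero entries of $\Pi$. Then $\omega e\leq x^*\leq e/c$, so $\mu=c^2\omega^2/16$ is admissible. Replace $\varepsilon$ by $\min\{\varepsilon,\mu/2\}$ and take $\delta=\varepsilon\mu^{12N(h+8)}$. Let $l$ be the least integer with $2^{-l}\leq\delta\omega$.

Define $x^{(k+1)}$ by rounding $G(x^{(k)})$ down to multiples of $2^{-l}$. Since $x^{(k)}$ lies on the same grid, \eqref{iter} holds. Each step requires $N$ linear programs of polynomial length, which can be solved exactly in polynomial time~\cite{Schrijver}. Theorem~\ref{thm:rate} bounds the number of steps. For the final vector $x$, a row is conserved if and only if $1-p^\top x<\mu$.
\end{proof}

For~\eqref{pda}, Corollary~\ref{cor:bit} shows that termination probabilities can be approximated, and almost sure termination decided, in polynomial time whenever all nonzero termination and nontermination probabilities are known to be at least $2^{-\ell}$, with $\ell$ polynomial in the input size. Thus nested criticality by itself is no obstacle to polynomial time.

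\section{Examples and Comparisons}
The comparisons below are exact and do not rest on floating-point experiments. The first example explains why the preparation in~\eqref{fbar} is needed.

\begin{example}\label{ex1}\rm
Let $f(s,t)=\big(\frac12(s^2+t^2),\ \frac12+st\big)$. Since $f_1+f_2=\frac12(1+(s+t)^2)$, the row $\Pi=[1,1]$ is admissible and conserved. We have $x^*=(1-1/\sqrt2,\,1/\sqrt2)$, and $J$ has the eigenvalues $1$ and $1-\sqrt2$.

A direct shift, as in~\cite{CL}, would add to each $f_i$ a term $(1-s-t)(\alpha_i+\beta_is+\gamma_it)$. Nonnegativity of the coefficients forces $\alpha_1=\beta_1=\gamma_1=0$ and $\alpha_2,\beta_2,\gamma_2\leq0$. Such a shift can only increase $J$.

In Theorem~\ref{thm:shift} take instead $a=f^2(0)=(\frac18,\frac12)$. Then
\[
W=\frac1{209}\bb120&32\\32&120\eb,\qquad S=\frac{32}{209}\bb1\\1\eb ,
\]
and $\ol J$ has the eigenvalues $145/209\approx0.69$ and $1-8\sqrt2/19\approx0.40$.
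\end{example}

\begin{example}\label{ex2}\rm
The following instance of~\eqref{pda} is modeled on the scalar chains of~\cite{EKL}:
\[
X_j=\tfrac12(X_{j-1}+X_j^2),\quad j=1,\ldots,h,\qquad X_0=\bb0&1\\1&0\eb .
\]
There are $N=4h$ unknowns, forming a chain of $h$ critical classes. By symmetry, all SI and Newton iterates are linear combinations of $I$ and $X_0$. Their row sums $1-d_j$ are the corresponding iterates for the scalar system $x_j=\frac12(x_{j-1}+x_j^2)$, $x_0=1$, whose only solution is $e$. So the minimal solution is stochastic, and it must equal the stochastic solution
\[
X_j=I-2^{2^{-j}-1}(I-X_0).
\]
Its entries lie in $[\frac14,1]$, and we may take $\mu=1/32$.

Both unshifted methods produce iterates with $x\leq f(x)\leq x^*$~\cite{EKL}, which gives $d_j\geq\sqrt{d_{j-1}}$. After $k$ steps we have $d_1\geq1/(k+1)$ for the SI and $d_1=2^{-k}$ for the Newton method. Relative accuracy $\varepsilon$ requires $d_h\leq\varepsilon$, and hence $d_1\leq\varepsilon^{2^{h-1}}$. Table~\ref{tab} compares the resulting lower bounds with Theorem~\ref{thm:rate}.
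\end{example}

\begin{table}[h]
\begin{center}
\begin{tabular}{ll}
\hline
Method&Number of steps\\
\hline
SI (no shift)&at least $\varepsilon^{-2^{h-1}}-1$\rule{0pt}{13pt}\\
Newton (no shift)&at least $2^{h-1}\log_2(1/\varepsilon)$\\
SI (optimal shift)&at most $2620h^2+\lceil\log_2\log_2(1/\varepsilon)\rceil$\\
\hline
\end{tabular}
\caption{Steps needed for relative accuracy $\varepsilon\leq1/2$ in Example~{\rm\ref{ex2}}.}\label{tab}
\end{center}
\end{table}

\section{Conclusion}
For an equation with nonnegative coefficients and an invariant polytope~\eqref{inv}, every critical class is anchored by a conserved row. Once these rows are known, all singularities can be removed without giving up the signs. For critical NAREs with an irreducible M-matrix the Riccati form can be kept as well. For quadratic equations, the optimal shift replaces the exponential dependence on the nesting depth by a polynomial one, at the price of a logarithmic dependence on the smallest nonzero slack.

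Two questions remain. One step of~\eqref{iter} solves $N$ linear programs and our constants are large, so the iteration is at present a complexity result and not a practical solver. It would be useful to have a shift with a similar global bound that costs only a few products of the matrices in~\eqref{pda}. Also, a row with a small positive slack cannot be used in our shifts, so equations that are nearly critical but not conservative call for a further idea.

\begin{thebibliography}{99}

\bibitem{BP} {\sc A. Berman and R. J. Plemmons}, {\em Nonnegative Matrices in the Mathematical Sciences}, SIAM, Philadelphia, 1994.

\bibitem{BIP} {\sc D. A. Bini, B. Iannazzo, and F. Poloni}, {\em A fast Newton's method for a nonsymmetric algebraic Riccati equation}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~276--290.

\bibitem{BLMtree} {\sc D. A. Bini, G. Latouche, and B. Meini}, {\em Solving nonlinear matrix equations arising in tree-like stochastic processes}, Linear Algebra Appl., 366 (2003), pp.~39--64.

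\bibitem{BLMshift} {\sc D. A. Bini, G. Latouche, and B. Meini}, {\em Shift techniques for quasi-birth and death processes: canonical factorizations and matrix equations}, arXiv:1601.07717, 2016.

\bibitem{CL} {\sc C.-Y. Chiang and M. M. Lin}, {\em The shifting technique for solving a nonsymmetric algebraic Riccati equation}, arXiv:1109.5006, 2011.

\bibitem{EKL} {\sc J. Esparza, S. Kiefer, and M. Luttenberger}, {\em Computing the least fixed point of positive polynomial systems}, SIAM J. Comput., 39 (2010), pp.~2282--2335.

\bibitem{ESY} {\sc K. Etessami, A. Stewart, and M. Yannakakis}, {\em Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations}, in Proceedings of ICALP, 2012.

\bibitem{EY} {\sc K. Etessami and M. Yannakakis}, {\em Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations}, J. ACM, 56 (2009), article 1.

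\bibitem{Guo01} {\sc C.-H. Guo}, {\em Nonsymmetric algebraic Riccati equations and Wiener--Hopf factorization for M-matrices}, SIAM J. Matrix Anal. Appl., 23 (2001), pp.~225--242.

\bibitem{Guo02} {\sc C.-H. Guo}, {\em A note on the minimal nonnegative solution of a nonsymmetric algebraic Riccati equation}, Linear Algebra Appl., 357 (2002), pp.~299--302.

\bibitem{GIM} {\sc C.-H. Guo, B. Iannazzo, and B. Meini}, {\em On the doubling algorithm for a (shifted) nonsymmetric algebraic Riccati equation}, SIAM J. Matrix Anal. Appl., 29 (2007), pp.~1083--1100.

\bibitem{GLX} {\sc X.-X. Guo, W.-W. Lin, and S.-F. Xu}, {\em A structure-preserving doubling algorithm for nonsymmetric algebraic Riccati equation}, Numer. Math., 103 (2006), pp.~393--412.

\bibitem{HMR} {\sc C. He, B. Meini, and N. H. Rhee}, {\em A shifted cyclic reduction algorithm for quasi-birth-death problems}, SIAM J. Matrix Anal. Appl., 23 (2001), pp.~673--691.

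\bibitem{IP} {\sc B. Iannazzo and F. Poloni}, {\em A subspace shift technique for nonsymmetric algebraic Riccati equations}, arXiv:1011.1363, 2010.

\bibitem{LVZ} {\sc A. Leykin, J. Verschelde, and A. Zhao}, {\em Newton's method with deflation for isolated singularities of polynomial systems}, Theoret. Comput. Sci., 359 (2006), pp.~111--122.

\bibitem{Lu} {\sc L.-Z. Lu}, {\em Solution form and simple iteration of a nonsymmetric algebraic Riccati equation arising in transport theory}, SIAM J. Matrix Anal. Appl., 26 (2005), pp.~679--685.

\bibitem{Meini} {\sc B. Meini}, {\em New convergence results on functional iteration techniques for the numerical solution of M/G/1 type Markov chains}, Numer. Math., 78 (1997), pp.~39--58.

\bibitem{Poloni} {\sc F. Poloni}, {\em Quadratic vector equations}, Linear Algebra Appl., 438 (2013), pp.~1627--1644; arXiv:1004.1500.

\bibitem{Schrijver} {\sc A. Schrijver}, {\em Theory of Linear and Integer Programming}, Wiley, Chichester, 1986.

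\bibitem{SEY} {\sc A. Stewart, K. Etessami, and M. Yannakakis}, {\em Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata}, J. ACM, 62 (2015); arXiv:1302.3741.

\end{thebibliography}

\end{document}
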